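# LockstepSFL: The Optimal Cost of Client-side Synchronization in Split Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—Split federated learning (SFL) synchronizes its server-side sub-model for free, but pays to synchronize the client-side sub-models. Existing analyses tune the interval at which these are averaged. They do not say how much synchronization training requires. We determine this amount, up to logarithmic factors and over all protocols, for smooth non-convex losses in high dimension. Let the client side have $d$ parameters, gradient variance $\sigma_c^2$ and heterogeneity $\zeta_c$, and let $T$ be the number of gradient steps needed for accuracy $\varepsilon$. Throughout the range of round budgets $R$ in which several devices outpace one, the optimal traffic per device is $\tilde\Theta\big(Td\min\{1,(\zeta_c^2+\sigma_c^2T/R)/\varepsilon\}\big)$ bits. It is attained by LockstepSFL, which keeps all client-side sub-models exactly equal and can use far less than one bit per parameter per step. For IID devices, we also obtain the minimum training latency in closed form. Every schedule of model aggregation can miss this minimum by a factor nearly as large as the number of devices.

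## I. Introduction

Edge devices hold much of the data on which models are trained, yet few of them can train a large model alone. Split federated learning (SFL) [2] therefore cuts the model in two. Each device trains a copy of the first layers, and an edge server trains the rest. The server-side copies are co-located and can be synchronized in every round. The client-side copies can be synchronized only over the network.

Lin *et al.* [1] made this asymmetry the basis of system design. Their AdaptSFL framework bounds the convergence error in terms of model splitting (MS) and the interval of client-side model aggregation (MA), and then selects both to minimize latency. That procedure optimizes an upper bound for one algorithm. The question behind it remains: *for a given cut, how much client-side communication does fast training require?*

The split makes this question different from its counterpart in federated learning. With a shallow cut, a device may estimate its client-side gradient accurately without help. It still has a reason to communicate, because the server can pool gradients only from devices that hold compatible client-side sub-models. Communication then serves agreement rather than estimation, and agreement has a different price.

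Our contributions are as follows.

- We propose LockstepSFL. One device sends a short label for its update, and the others recover that update exactly from the label and their own gradients (Theorem 1).
- We prove a matching lower bound for arbitrary randomized protocols, with no linear-span or compressor restriction (Theorem 2). To our knowledge, this is the first tight characterization of the trade-off between rounds and bits in SFL.
- We solve the latency minimization problem for IID devices over all protocols (Theorem 3).
- We show that no fixed or adaptive MA schedule attains this optimum in general (Corollary 2).

Section II reviews earlier work. Sections III and IV present and analyze LockstepSFL. Section V formulates the latency problem, Section VI solves it, and Section VII compares the solution with MA. Section VIII concludes.

## II. Related Work

Convergence bounds for SFL cover the MA interval and the cut [1], heterogeneous data [3], cut selection [4] and multi-tier systems [5]. HO-SFL [6] makes each aggregation dimension-free through zeroth-order updates. These works give guarantees for particular methods.

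Oracle lower bounds for non-convex optimization were established by Carmon *et al.* [7] and Arjevani *et al.* [8]. Woodworth *et al.* [9] treated convex optimization with intermittent communication. The closest lower bound is due to Tyurin [10]. For unsplit IID training with zero-respecting methods and random sparsification, he shows that one must essentially either broadcast a model per step or train on one worker. Our bound allows arbitrary protocols, and the split creates a third option that can beat both.

Davies *et al.* [11] and Mayekar *et al.* [12] use side information in distributed mean estimation. The cost of agreeing on a key from correlated observations is studied in [15]–[18]. Our code is an instance of Wyner–Ziv binning [13] in the Poisson form of [14], and our Lemma 10 adapts the hypercontractive argument of [16], [17]. In those problems agreement is the stated task. Here the task is only to find a stationary point, and the main work is to prove that fast training *forces* agreement, again and again.

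The construction uses several further known ideas. These are hidden chains with Bernoulli masking [7], [8], tubes that reverse an ambient slope [19], random projection of manifolds [20], and stick-breaking weights, which also appear in [21].

## III. The LockstepSFL Framework

### A. System Model

Fix a cut, common to all devices. Write $x\in\mathbb R^d$ for the client-side parameters and $y\in\mathbb R^{d_s}$ for the server-side parameters. The objective is $f=\frac1N\sum_{i=1}^Nf_i$. The system has two kinds of parties.

- **Edge devices:** Device $i$ accesses its loss $f_i$ through stochastic gradients.
- **Server:** We merge the edge server and the fed server of [1] into one party.

A *protocol* runs for $R$ rounds. In each round, device $i$ chooses $x_i$ and the server chooses $y_i$. A stochastic gradient of $f_i$ at $(x_i,y_i)$ is drawn. Its client-side part goes to device $i$, and its server-side part goes to the server. We call the point a *query* and the gradient its *answer*.

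The devices then exchange bits with the server. A device's new state is a function of its old state, its part of the answer, and the string of bits it received. The *traffic* of a round is the largest number of bits sent and received by any one device. The traffic of a run is the sum over its rounds.

Computation and shared randomness are free. At the end, device 1 outputs $x$ and the server outputs $y$.

**Table I: Main notation**

| Notation | Description |
|---|---|
| $\beta,\ \vartheta,\ \varepsilon$ | Smoothness, initial gap, target squared gradient norm |
| $T=\beta\vartheta/\varepsilon$ | Order of the number of exact gradient steps |
| $\sigma_c^2,\ \sigma_s^2,\ \sigma^2=\sigma_c^2+\sigma_s^2$ | Client-side, server-side and total variance |
| $\zeta_c$ | Client-side heterogeneity |
| $R_N=T(1+\sigma^2/(N\varepsilon))$ | Rounds used by fully synchronized SGD |
| $R_1=T(1+\sigma^2/\varepsilon)$ | Rounds used by SGD with one device |
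| $\Lambda$ | $\log_2d$ |

Replacing $f_i$ by $(\beta/\varepsilon)f_i(\sqrt\varepsilon\,\cdot/\beta)$ makes $\beta=\varepsilon=1$ and $\vartheta=T$. We use these units in Section III-B and in the appendices.

### B. The LockstepSFL Framework

Set
$$H=\lceil28T\rceil+1,\quad \delta=\frac1{40NH},\quad J=\Big\lceil8\ln\frac1\delta\Big\rceil,\quad b=\Big\lfloor\frac R{HJ}\Big\rfloor,\quad \eta_0=\zeta_c+\frac{6\sigma_c}{\sqrt b}.$$
The *median* of $J$ vectors is the one among them that is the center of the smallest ball containing more than half of them [22]. Training starts at the origin and repeats two stages at most $H$ times.

*a. Split Training Stage.*

*a1) Sampling:* All devices query the current model for $J$ groups of $b$ rounds.

*a2) Estimation:* The server averages its gradients within each group, over all devices, and takes the median $\hat g_s$. Device $i$ takes the median $a_i$ of its own $J$ group means.

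*b. Client-side Synchronization Stage.*

*b1) Coding, if $\eta_0\le1/16$:* Using Lemma 1 below, device 1 selects $\hat g_c$ within $1/16$ of $a_1$ and sends its label. The server relays the label. Device $i$ recovers $\hat g_c$ from the label and $a_i$.

*b2) Pooling, if $\eta_0>1/16$:* Each device uploads its group means. The server averages them over devices and broadcasts the median $\hat g_c$. Transmitted vectors are clipped to norm $1+\sqrt{2T}+\zeta_c+\sigma_c\sqrt{J/\delta}$ and quantized with error at most $1/200$.

*b3) Update:* If $\|\hat g_c\|$ and $\|\hat g_s\|$ are both at most $1/2$, training stops. Otherwise every device sets $x\leftarrow x-\hat g_c$, and the server sets $y\leftarrow y-\hat g_s$.

## IV. Convergence Analysis of LockstepSFL

**Assumption 1** (*Smoothness*). Each $f_i$ is $\beta$-smooth, and $f(0)-\inf f\le\vartheta$.

**Assumption 2** (*Bounded variances*). Given the queries and the past, the answers are independent and unbiased. Their client-side and server-side parts have variances at most $\sigma_c^2$ and $\sigma_s^2$.

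**Assumption 3** (*Client-side heterogeneity*). $\|\nabla_xf_i-\nabla_xf\|\le\zeta_c$ everywhere, for all $i$.

In the notation of [1], $\sigma_c^2=\sum_{j\le L_c}\sigma_j^2$. We do not bound the gradients or the server-side heterogeneity. An instance satisfying these assumptions is *admissible*. It is *IID* if all devices have the same loss and the same law of answers. A protocol is *successful* if, on every admissible instance, its output has $\|\nabla f\|^2\le\varepsilon$ with probability at least $3/4$.

**Lemma 1.** *Let $\varrho,s>0$ and $\delta\in(0,1)$. With shared randomness, a sender holding $a_1\in\mathbb R^d$ can select a point within $\varrho$ of $a_1$, together with a label of $\lceil(ds^2/\varrho^2+2\ln(1/\delta))\log_2e\rceil$ bits. From this label, any receiver holding $a_i$ with $\|a_i-a_1\|\le s$ recovers the point with probability at least $1-2\delta$.*

*Proof.* See Appendix A. ∎

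Define
$$\eta^2(R)=\min\Big\{1,\ \frac{\zeta_c^2}{\varepsilon}+\frac{\sigma_c^2\,T}{\varepsilon R}\Big\}.\tag{1}$$

**Theorem 1.** *There is an absolute constant $C$ such that, if $T\ge1$ and $R\ge CR_N\log(2NT)$, LockstepSFL is successful with traffic*
$$\tilde O\big(T+Td\,\eta^2(R)\big).$$
*The hidden factor is polylogarithmic in $2+N+T+(\zeta_c^2+\sigma_c^2)/\varepsilon$.*

*Proof.* See Appendix B. ∎

**Remark:** The quantity $\eta^2(R)$ is the number of bits per parameter per step. Server-side variance and heterogeneity do not enter it.

## V. Problem Formulation

Let $B^*(R)$ be the smallest worst-case traffic of a successful $R$-round protocol, with $B^*(R)=\infty$ if there is none.

As in [1], devices use their links in parallel. Let $\tau_r$ be the latency of one split training round, including the transmission of activations and their gradients. Let $\tau_m$ be the time to transmit $d$ bits, one per client-side parameter. The minimum training latency is
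$$\mathcal P:\qquad \mathcal T^*=\min_R\Big\{\tau_rR+\frac{\tau_m}{d}B^*(R)\Big\}.\tag{2}$$
Problem $\mathcal P$ ranges over all protocols. It includes every MA schedule, learning rate, drift correction and compression scheme.

## VI. Solution Approach

We solve $\mathcal P$ by proving that Theorem 1 cannot be improved in high dimension. Below, $C_*$ is a sufficiently large absolute constant, and $\tilde\Theta$ hides powers of $\Lambda$.

**Condition (H).** We have $d\ge C_*$, $d_s\ge d^{2/3}$ and $T\ge\Lambda^{C_*}$. Each of $N$, $R_1$, $\zeta_c^2/\varepsilon$, $\varepsilon/\sigma_c^2$ and $\varepsilon/\sigma_s^2$ is at most $d^{1/10}$.

**Theorem 2.** *Assume (H).*

*(i) No protocol with $R\le R_N/\Lambda^{C_*}$ is successful.*

*(ii) For every successful protocol with $R\le R_1/\Lambda^{C_*}$, there is an admissible instance on which, with probability at least $1/2$, the traffic is at least $Td\,\eta^2(R)/\Lambda^{C_*}$ and at least $T/\Lambda^{C_*}$ rounds have nonzero traffic.*

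*When $\zeta_c=0$, both claims hold even if only IID instances are allowed.*

*Proof.* See Appendix C. ∎

The hard loss has about $T$ stages. In each stage, a device must travel through a tube whose exit encodes a point $v$ near a hidden vector $u$. The tube has logarithmic length, but it magnifies differences in $v$ polynomially. At the exit, the server must learn a chain of noisy directions that depend on $v$. Devices with different $v$ supply samples of unrelated chains. Any speedup therefore requires two devices to reach essentially the same $v$, which costs about $d\eta^2$ bits.

**Corollary 1.** *Under (H), for $R_N\Lambda^{C_*}\le R\le R_1/\Lambda^{C_*}$,*
$$B^*(R)=\tilde\Theta\Big(\frac{\beta\vartheta}{\varepsilon}\,d\,\min\Big\{1,\frac{\zeta_c^2}\varepsilon+\frac{\beta\vartheta\sigma_c^2}{\varepsilon^2R}\Big\}\Big).\tag{3}$$

This follows from Theorems 1 and 2, since (H) gives $d\eta^2(R)\ge d^{4/5}$ for $R\le R_1$. Up to logarithmic factors, training is impossible below the stated range, and no faster than one IID device above it.

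**Remark:** Real cut-layer signals may reveal more than the two parts of a gradient. Charging them as traffic changes the bound by $R$ times their length. This is negligible if they have at most $d^{2/3}$ bits per round.

**Theorem 3.** *Under (H), the minimum latency over IID instances is*
$$\mathcal T^*=\tilde\Theta\left(T\left[\tau_r\Big(1+\frac{\sigma^2}{N\varepsilon}\Big)+\min\Big\{\tau_m,\ \sqrt{\frac{\tau_r\tau_m\sigma_c^2}{\varepsilon}},\ \frac{\tau_r\sigma^2}{\varepsilon}\Big\}\right]\right).\tag{4}$$

*Proof.* See Appendix D. ∎

**Insights:** The three entries of the minimum correspond to pooling, coding and training with one device. In the coding regime, rounds and bits obey the exchange law
$$R\cdot B^*(R)=\tilde\Theta\big(d\,\sigma_c^2\,\beta^2\vartheta^2/\varepsilon^3\big).$$
Thus MS affects synchronization through the product of the size and the variance of the client side. The cut with the best worst-case latency is found by evaluating (4) at each candidate.

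## VII. Performance Comparison

Call a protocol *aggregation-based* if every round with nonzero traffic carries at least $d$ bits. This covers AdaptSFL with any fixed or adaptive MA interval, even with one-bit quantization of the sub-models.

**Corollary 2.** *Under (H), the minimum latency of aggregation-based protocols over IID instances is given by (4) with the square-root entry deleted.*

*Proof.* See Appendix D. ∎

**Table II: Latency in units of $T\tau_r$, up to logarithmic factors, when $\sigma^2=N\varepsilon$ and $\tau_m=N\tau_r$**

| Client-side variance | One device | Best MA schedule | Optimum |
|---|---|---|---|
| $\sigma_c^2=N\varepsilon/2$ | $N$ | $N$ | $N$ |
| $\sigma_c^2=\varepsilon$ | $N$ | $N$ | $\sqrt N$ |
| $\sigma_c^2=\varepsilon/N$ | $N$ | $N$ | $1$ |

In the last row, LockstepSFL attains a linear speedup, whereas no MA schedule attains more than a polylogarithmic one. Theorem 2(ii) explains why. A quiet client side allows messages to become shorter, but it does not allow them to become much rarer.

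## VIII. Conclusions

We have determined, up to logarithmic factors, how much client-side communication SFL needs in order to benefit from several devices. The optimal strategy keeps the client-side sub-models identical through frequent short messages.

The results are worst-case statements in a gradient-oracle model, and the lower bound requires high dimension. The code of Lemma 1 is not computationally efficient. Efficient codes with the same rate, device-dependent cuts, and the non-IID regime $R>R_1$ remain open.

## Appendix

Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences.

### A. Proof of Lemma 1

Let $k$ be the stated label length. The parties share a unit-rate Poisson process of (position, time) pairs in $\mathbb R^d\times[0,\infty)$, with independent uniform $k$-bit labels. The sender selects the earliest point $w$ in the ball $\mathcal B_1$ of radius $\varrho$ around $a_1$ and sends its label.

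Put $\theta^2=2\ln(1/\delta)/d$. The receiver selects the earliest point with that label in the ball $\mathcal B_i$ around $a_i$ of squared radius $\varrho^2(1+\theta^2)+2s^2$.

The point $w$ is uniform in $\mathcal B_1$. Hence $\langle w-a_1,a_1-a_i\rangle\le\theta\varrho s$ except with probability $e^{-d\theta^2/2}=\delta$. In that case $w\in\mathcal B_i$, because $2\theta\varrho s\le\theta^2\varrho^2+s^2$.

The time of $w$ has mean $1/\mathrm{vol}(\mathcal B_1)$, and the process outside $\mathcal B_1$ is independent of $w$. The expected number of earlier points in $\mathcal B_i$ with the same label is therefore at most
$$2^{-k}\frac{\mathrm{vol}(\mathcal B_i)}{\mathrm{vol}(\mathcal B_1)}\le2^{-k}\delta^{-1}e^{ds^2/\varrho^2}\le\delta.\qquad∎$$

### B. Proof of Theorem 1

If more than half of $J$ vectors lie within $s$ of a point, their median lies within $3s$ of it. By Chebyshev's inequality, each group mean is within twice its standard deviation of its expectation with probability at least $3/4$. By Hoeffding's inequality, this holds for more than half the groups except with probability $e^{-J/8}\le\delta$.

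The hypothesis on $R$ gives $b\ge1$ and $Nb\ge10^6\sigma^2$. Consider a step at which all devices hold the same $x$ and $f(x,y)\le f(0)$. Except with probability $4N\delta$, the following hold.

- The server has $\|\hat g_s-\nabla_yf\|\le6\sigma_s/\sqrt{Nb}\le1/8$.
- In coding mode, $\|a_i-\nabla_xf\|\le\eta_0$ for all $i$. Lemma 1 with $\varrho=1/16$ and $s=2\eta_0$ gives all devices the same $\hat g_c$, within $1/8$ of $\nabla_xf$.
- In pooling mode, $\|\nabla_xf_i\|\le\sqrt{2T}+\zeta_c$, and by Chebyshev's inequality no vector is clipped. The error of $\hat g_c$ is at most $3(0.002+0.005)+0.005<1/8$.

Thus $\hat g=(\hat g_c,\hat g_s)$ is within $\sqrt2/8$ of $\nabla f$. If training stops, then $\|\nabla f\|\le\sqrt2/2+\sqrt2/8<1$. Otherwise $\|\hat g\|>1/2$, and smoothness shows that $f$ decreases by at least $\|\hat g\|(\|\hat g\|/2-\sqrt2/8)>1/28$. Training therefore stops correctly within $H$ steps, with probability at least $9/10$.

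Finally, $\min\{1,\eta_0^2\}\le CJ\eta^2(R)$. A coding step uses $O(d\eta_0^2+J)$ bits. A pooling step uses $\tilde O(d)$ bits and occurs only if $\eta_0>1/16$. ∎

### C. Proof of Theorem 2

Write $X\lesssim Y$ for $X\le\Lambda^CY$, and let $o(1)$ refer to $d\to\infty$. For $C^1$ functions, a bound on the second derivative means a bound on the local Lipschitz constant of the first. Put $n=\lfloor d/\Lambda^3\rfloor$ and $h(s)=\sqrt{1+\|s\|^2}$.

Let $\Gamma(s)$ equal $1$ for $s\le1/4$, $\cos^2(2\pi(s-1/4))$ on $[1/4,1/2]$, and $0$ for $s\ge1/2$. Then
$$-\Gamma'=4\pi\sqrt{\Gamma(1-\Gamma)}.\tag{5}$$

#### 1) A magnifying tube

**Lemma 2.** *For some $n'\le Cn\log n$, there is a smooth $\Phi:\mathbb R^n\to\mathbb R^{n'}$ with $\|D^j\Phi\|\le C$ for $0\le j\le3$ and $\|D\Phi(v)e\|\ge\|e\|/2$ for all $v,e$.*

*Proof.* Let $\varphi(v)=2^{-n/2}(\cos\langle s,v\rangle,\sin\langle s,v\rangle)_{s\in\{\pm1\}^n}$. For unit vectors $e_1,\dots,e_j$,
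$$\|D^j\varphi(v)[e_1,\dots,e_j]\|^2=\mathbb E_s\prod_l\langle s,e_l\rangle^2.$$
This equals $1$ for $j\le1$. It is at most $C$ for $j\le4$, by the Hölder and Khintchine inequalities.

Let $\mathcal S$ be the set of these vectors for $j\le3$. Since $\varphi$ is $2\pi$-periodic in each coordinate, $\mathcal S$ has covering numbers at most $(Cn/\delta)^{4n}$ at scales $\delta\le1$. Dudley's inequality gives $\mathbb E\sup_{w\in\mathcal S}|\langle\xi,w\rangle|\le C\sqrt{n\log n}$ for standard Gaussian $\xi$.

For a standard Gaussian matrix $\Xi$ with $n'$ rows, the matrix deviation inequality [23, Theorem 9.1.1] states that
$$\mathbb E\sup_{w\in\mathcal S}\big|\|\Xi w\|-\sqrt{n'}\|w\|\big|\le C\,\mathbb E\sup_{w\in\mathcal S}|\langle\xi,w\rangle|.$$
For $n'=\lceil Cn\log n\rceil$, some $\Xi$ makes this supremum at most $\sqrt{n'}/2$. Take $\Phi=\Xi\varphi/\sqrt{n'}$. ∎

Fix an integer $1\le K\le7\Lambda$. Let $\mathrm{st}$ be a smooth nondecreasing function equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Define
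$$E_t(v)=\big(v,\ \mathrm{st}(t-1)\Phi(2v),\dots,\mathrm{st}(t-K)\Phi(2^Kv)\big),\qquad \lambda(t)=1+\sum_{k=1}^K2^{k-1}\mathrm{st}(t-k).$$
Then $\lambda=1$ for $t\le1$, $\lambda=2^K$ for $t\ge K+1$, and $|\lambda'|,|\lambda''|\le C\lambda$. The client-side variable is $x=(z,t)\in\mathbb R^{n+Kn'}\times\mathbb R$. This fits in dimension $d$, and unused coordinates are ignored.

**Lemma 3.** *For a small absolute $c_0\le1/64$, let $U=\{(z,t):\mathrm{dist}(z,E_t(\mathbb R^n))<c_0\}$. On $U$, the minimizer $\Pi(x)$ of $\|z-E_t(v)\|$ is unique and smooth, and $\|D\Pi\|,\|D^2\Pi\|\le C/\lambda$. For every $e$, the vector $D_z\Pi^\top e$ is orthogonal to $z-E_t(\Pi)$ and has norm at least $c\|e\|/\lambda$.*

*Proof.* Summing geometric series gives
$$\|\partial_t^lD_v^jE_t\|\le C\lambda^j\qquad(1\le l+j\le3).\tag{6}$$
Number the blocks of $E_t$ from $0$. The last block $k_0$ that is fully switched on has $2^{k_0}\ge\lambda/2$. Hence $\|DE_t\,e\|\ge c\lambda\|e\|$.

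By Taylor's theorem, there is an absolute $c_1>0$ such that $\|\Phi(v)-\Phi(v')\|\ge\|v-v'\|/4$ whenever $\|v-v'\|\le c_1$. If $\|v-v'\|>c_1$, use block $0$. Otherwise use the largest $k\le k_0$ with $2^k\|v-v'\|\le c_1$. In both cases,
$$\|E_t(v)-E_t(v')\|\ge c\min\{1,\lambda\|v-v'\|\}.$$

Any two minimizers are therefore within $Cc_0/\lambda$ of each other, and $\|E_t-z\|\le Cc_0$ on the segment between them. On that segment, the Hessian of $\frac12\|E_t-z\|^2$ is
$$\mathsf H=DE_t^\top DE_t+\langle E_t-z,D^2E_t\rangle.$$
For small $c_0$, it lies between $c\lambda^2I$ and $C\lambda^2I$. This proves uniqueness.

Apply the implicit function theorem to $\Psi(v,x)=DE_t(v)^\top(E_t(v)-z)=0$. By (6), a first or second derivative of $\Psi$ that has order $j$ in $v$ is at most $C\lambda^{j+1}$. Thus
$$D\Pi=-\mathsf H^{-1}\Psi_x,\qquad D^2\Pi=-\mathsf H^{-1}\big(\Psi_{xx}+2\Psi_{xv}D\Pi+\Psi_{vv}[D\Pi,D\Pi]\big)$$
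are both $O(1/\lambda)$. The last claim follows from $D_z\Pi^\top=DE_t\,\mathsf H^{-1}$. ∎

For $\|u\|\le2$, let $\bar u=(u,0,\dots,0)$ and $Q(v)=\|v-u\|^2-1/64$. On $U$, put
$$\mu=\lambda\,Q(\Pi),\qquad\rho=\|z-E_t(\Pi)\|^2+\mu_+^2,\qquad\chi=\Gamma(\rho/c_0^2).$$
Set $\chi=0$ outside $U$. For a large absolute constant $A\ge3$, define
$$G=h(z-\bar u)+A\big(h(t)+K+2\big),\qquad\psi=A\big(h(t-K-2)-1\big),$$
$$g_u=(1-\chi)G+\chi\psi,\qquad G_0=h(z)+Ah(t).$$
Outside the tube, $G$ leads to its entrance. Inside, $\psi$ leads to its exit.

To describe the gradient, let $\mathcal J(x)e=(\lambda D_z\Pi^\top e,0)$ and
$$V_1=(0,1),\quad V_2=(z-E_t(\Pi),0),\quad V_3=\frac{(z-\bar u,0)}{h(z)},\quad V_4=\frac{\mathcal J(x)(\Pi-u)}{h(\Pi)}.$$
Outside $U$, set $\mathcal J$, $V_2$ and $V_4$ to zero. Each $V_j(x,u)$ is affine and $C$-Lipschitz in $u$, and has norm at most $C$ when $\|u\|\le2$.

**Lemma 4.** *The function $g=g_u$ has the following properties.*

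*(a) $|g-G_0|$, $\|\nabla g\|$ and $\|\nabla^2g\|$ are at most $CK$.*

*(b) If $g(x)<1$, then $x\in U$, $t>K+1$ and $\|\Pi(x)-u\|\le1/4$.*

*(c) If $g(x)>1/4$, then $\|\nabla g(x)\|\ge c/K$.*

*(d) $\nabla g=\sum_{j=1}^4\alpha_jV_j(x,u)$ with $|\alpha_j|\le CK$.*

*Proof.* On $\{\rho\le c_0^2\}$ we have $\|\Pi-u\|^2\le1/32$. Where also $\mu>0$, we have $\|\Pi-u\|\ge1/8$, and Lemma 3 bounds the first two derivatives of $\mu$ by $C$. The first two derivatives of $x\mapsto E_t(\Pi(x))$ are bounded as well. Moreover,
$$\nabla_z\rho=2(z-E_t(\Pi))+4\mu_+\lambda D_z\Pi^\top(\Pi-u)$$
is an orthogonal sum. Hence, on $\{\rho\le c_0^2\}$,
$$\|\nabla_z\rho\|\ge c\sqrt\rho,\qquad\|\nabla\rho\|\le C\sqrt\rho,\qquad\|\nabla^2\rho\|\le C,\tag{7}$$
with constants independent of $A$.

The support of $\chi$ is a closed subset of $U$. Everywhere $G-\psi\ge A$, and $G-\psi\le CK$ on that support. These facts and
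$$\nabla g=(1-\chi)\nabla G+\chi\nabla\psi-(G-\psi)\nabla\chi$$
give (a) and (d). If $g<1$, then $\chi>0$ and $\psi<1$, which gives (b).

For (c), suppose that $\delta=\|\nabla g\|<c/K$.

*Case $t\le1$.* Here $E_t(v)=(v,0,\dots,0)$, so $\partial_t\chi=0$ and $\langle\nabla_z\chi,z-\bar u\rangle\le0$. If $\chi<1$, then $\|z-\bar u\|\ge c_0/2$. Taking the component of $\nabla_zg$ along $z-\bar u$ gives $1-\chi\le C\delta$. Then
$$\partial_tg\le A(1-\chi)-A\chi/\sqrt2\le-A/2,$$
a contradiction.

*Case $t>1$.* Let $X=(X_z,1)$, where $X_z=-\partial_t\rho\,\nabla_z\rho/\|\nabla_z\rho\|^2$ if $0<\chi<1$, and $X_z=0$ otherwise. Then $\langle\nabla\chi,X\rangle=0$. By (7), $\|X\|$ is bounded independently of $A$. For large $A$,
$$\langle\nabla g,X\rangle=(1-\chi)\langle\nabla G,X\rangle+\chi\psi',\qquad\langle\nabla G,X\rangle\in[A/2,2A].\tag{8}$$
If $\chi\le1/4$, this is at least $A/8$, a contradiction. So $\chi>1/4$. By (5) and (7), for large $A$,
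$$\delta\ge cA\sqrt{1-\chi}-(1-\chi)\ge\sqrt{1-\chi}.$$
Now (8) gives $|\psi'|\le C\delta$, and therefore $\psi\le C\delta^2$. Thus $g=\psi+(1-\chi)(G-\psi)\le CK\delta^2\le1/4$. ∎

For non-IID devices we need a copy of $g_u$ whose gradient usually shows a nearby vector $u'$ instead of $u$. Let $\mathrm{cl}$ be a smooth compactly supported function equal to the identity on $[-1,1]$. Given $\gamma>0$, define $g_{u,u'}$ like $g_u$, with $\bar u'$ in $G$ and with $Q$ replaced by
$$\tilde Q(v)=Q(v)+2\gamma^2\,\mathrm{cl}\big(\langle v,u-u'\rangle/\gamma^2\big).$$

**Lemma 5.** *Let $\|u\|\le1.01$, $\|u-u'\|\le2\gamma$ and $\gamma'=\gamma+2^K\gamma^2\le c$. Then $g_{u,u'}$ satisfies Lemma 4(a) and (b). Its value and gradient differ from those of $g_u$ by at most $CK\gamma'$. Moreover,*
$$\nabla g_{u,u'}=\sum_{j=1}^4\alpha_jV_j(x,u')+\alpha_5\,\mathcal J(x)(u-u'),\qquad|\alpha_j|\le CK,$$
*where $\alpha_5=0$ unless $x\in U$, $\|\Pi\|\le2$ and $|\langle\Pi,u-u'\rangle|>\gamma^2$.*

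*Proof.* We have $|\tilde Q-Q|\le C\gamma^2$, $\|\nabla\tilde Q-\nabla Q\|\le C\gamma$ and $\|\nabla^2\tilde Q\|\le C$. The proofs of (a) and (b) therefore apply.

By Lemma 3, the new function $\tilde\mu$ and its gradient are within $C\gamma'$ of $\mu$ and its gradient. If $\mu$ and $\tilde\mu$ are both at most $0$ or both at least $c_0$, the two versions of $\chi$ agree to first order. Otherwise both lie in $[-c_0,2c_0]$ and have bounded gradients, so the two versions differ by $C\gamma'$ to first order. The change in $G$ and $\nabla G$ is $O(\gamma)$. This proves the comparison.

The last claim follows from $\nabla\tilde Q=2(v-u')+2(\mathrm{cl}'-1)(u-u')$. ∎

#### 2) The hard losses

**Lemma 6.** *Let $b_1,\dots,b_S\in[0,1]$ be functions of disjoint blocks of variables, with $\|\nabla b_k\|^2\le C(1-b_k)$ and $\|\nabla^2b_k\|\le C$. Put $\omega_k=(1-b_k)\prod_{j<k}b_j$. For any constants $|\alpha_k|\le1$, the first two derivatives of $\Omega=\sum_k\alpha_k\omega_k$ are bounded independently of $S$.*

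*Proof.* Consider independent trials with success probabilities $b_k$, so that $\omega_k$ is the probability of a first failure at $k$. The function $\Omega$ is multilinear in $b$, and
$$|\partial_j\Omega|\le2\prod_{l<j}b_l,\qquad|\partial_i\partial_j\Omega|\le2\prod_{l<j,\,l\ne i}b_l\quad(i<j).$$
Hence $\|\nabla\Omega\|^2\le C\sum_j\omega_j\le C$, and the diagonal blocks of the Hessian are bounded. The squared Frobenius norm of the remaining blocks is at most
$$C\sum_{i<j}\Pr(\text{the first two failures are at }i,j)\le C.\qquad∎$$

For a large absolute exponent $a$, set
$$S=\Big\lfloor\frac T{\Lambda^a}\Big\rfloor,\quad\nu^2=\frac{\sigma_c^2}{\Lambda^a},\quad\frac1p=1+\frac{\sigma_s^2}{\Lambda^a},\quad\gamma=\frac{\min\{1,\zeta_c\}}{\Lambda^a},\quad\ell=\lceil\Lambda\rceil,\quad m=\lceil\sqrt d\rceil.$$
For each *stage* $k\le S$, draw $u_k\sim\mathcal N(0,I_n/n)$. All draws are independent. We use two instances. Each has a countable set of *keys* $\mathsf c$, with functions $\kappa_{k,\mathsf c}:\mathbb R^n\to[0,1]$.

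*The IID instance.* Take $K=\lceil6\Lambda\rceil$, $u_{k,i}=u_k$ and $g_{k,i}=g_{u_k}$. The keys are the cubes of $n+1$ grids of side $1/n$. Grid $j$ is shifted by $j/(n(n+1))$ in every coordinate.

Let $\kappa_{k,\mathsf c}$ be a product of one-dimensional bumps. It vanishes outside the open cube $\mathsf c$, and equals $1$ at the points of $\mathsf c$ at distance at least $1/(2n(n+1))$ from its boundary. Each coordinate of a point is closer than this to the walls of at most one grid. Hence every point has a key with $\kappa_{k,\mathsf c}=1$.

*The non-IID instance.* This is used only when $\zeta_c^2\ge d^{-1/5}$. Let $K$ be the least integer with $2^K\ge\Lambda^5/\gamma$. Draw offsets $\Delta_{k,i}\sim\mathcal N(0,I_n/n)$ and set
$$u_{k,i}=\frac{u_k+\gamma\Delta_{k,i}}{1+\gamma^2},\qquad g_{k,i}=g_{u_k,u_{k,i}}.$$
The keys are $1,\dots,N$. The functions $\kappa_{k,i}(v)$ are the weights of Lemma 6 built from $\Gamma(\langle v,\Delta_{k,i}\rangle/\gamma)$.

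With probability $1-o(1)$, every $\|u_k\|$ lies in $[0.99,1.01]$ and every matrix $(\Delta_{k,i})_i$ has norm at most $3/2$. Call such a draw *regular*. The deterministic bounds below refer to regular draws.

For $\theta\in\mathbb R^m$, let $\mathrm{cis}(\theta)=m^{-1/2}(\cos\theta_l,\sin\theta_l)_{l\le m}$, a unit vector. Draw *entries* $\Theta_k$ and $\Theta_{k,j,\mathsf c}$, for $j\le\ell$, uniformly from $[0,2\pi)^m$. Put
$$P_k=\mathrm{cis}(\Theta_k),\qquad W_{k,j}(x)=\mathrm{cis}\Big(\sum_{\mathsf c}\kappa_{k,\mathsf c}(\Pi(x))\,\Theta_{k,j,\mathsf c}\Big).$$
As functions of $v=\Pi(x)$, the angles have first and second derivatives $O(n^{3.5})$ and $O(n^6)$ in the IID instance. By Lemma 6, these are $O(1/\gamma)$ and $O(1/\gamma^2)$ in the other instance. On $U\cap\{t>K+1\}$, Lemma 3 then gives
$$\|DW_{k,j}\|,\ \|D^2W_{k,j}\|\le\begin{cases}d^{-2}&\text{(IID)},\\ C\Lambda^{-5}&\text{(non-IID)}.\end{cases}\tag{9}$$

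The server-side variable consists of blocks $y_1,\dots,y_\ell,y'_1,\dots,y'_S\in\mathbb R^{2m}$, which fit in dimension $d^{2/3}$. For stage $k$ and device $i$, write
$$q_0=g_{k,i}(x),\qquad q_j=\|y_j-W_{k,j}(x)\|^2\quad(1\le j\le\ell),\qquad q_{\ell+1}=\|y'_k-P_k\|^2,$$
$$F_{k,i}=g_{k,i}-G_0-\sum_{j=1}^{\ell+1}\Gamma(q_0)\cdots\Gamma(q_{j-1})\,e^{-q_j}.$$
The sum is zero when $q_0\ge1/2$. By Lemma 4(b), $W_{k,j}$ is therefore needed only where (9) holds. So $|F_{k,i}|\le C\Lambda$, and its first two derivatives are $\lesssim1$.

Let $b_k=\Gamma(\|y'_k-P_k\|^2)$, with weights $\omega_k$ as in Lemma 6. Fix a deterministic $M=C\Lambda$ with $M\ge1+2\sup|F_{k,i}|$. Let $\mathrm{Pen}(y)$ be the sum of $(\|\cdot\|-2)_+^2$ over the server-side blocks. The losses are
$$f_i=G_0+\sum_k\omega_kF_{k,i}-M\sum_kb_k+\mathrm{Pen}(y).\tag{10}$$

**Lemma 7.** *The losses (10) have smoothness $\lesssim1$, gap $\lesssim S$ and heterogeneity $\lesssim\gamma$. Wherever $b_S=0$, we have $\|\nabla f\|\gtrsim1$. The hidden exponents do not depend on $a$, once $a$ is large.*

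*Proof.* Smoothness follows from the product rule and Lemma 6, applied to the values and directional derivatives of the $F_{k,i}$. The gap bound is immediate.

Let $f^\circ$ and $F_k$ be defined with $g_{u_k}$ in place of $g_{k,i}$. Lemmas 5 and 6 give $\|\nabla f_i-\nabla f^\circ\|\lesssim\gamma$. This bounds the heterogeneity. It also shows that, for large $a$, it suffices to prove the last claim for $f^\circ$.

Suppose that $b_S=0$ and $\delta=\|\nabla f^\circ\|\le\Lambda^{-C}$, with $C$ large. For a block $w$ and a unit vector $W$, the gradient of the penalty has component at least $\frac23(\|w\|-2)_+$ along $w-W$. In block $y'_k$, every other contribution is a nonnegative multiple of $y'_k-P_k$. By the choice of $M$, the contribution through $b_k$ has norm at least $\|\nabla b_k\|$. Thus (5) gives
$$\sum_kb_k(1-b_k)\le\delta^2.$$

Let $k$ be the first index with $b_k\le1/2$. Then $\omega_k\ge1-2\delta^2$. In the variables $x,y_1,\dots,y_\ell$, the gradient of $G_0+F_k+\mathrm{Pen}$ therefore has norm at most $2\delta$.

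Its $x$-part is $\nabla g_{u_k}$ times a scalar at least $1$, plus a term from the $W_{k,j}$. By (9), that term has norm at most $C\ell^2\Lambda^{-5}$. Lemma 4(c) gives $q_0\le1/4$.

Now assume $q_0,\dots,q_{j-1}\le1/4$, where $j\le\ell$. The component of the same gradient along $y_j-W_{k,j}$ is at least
$$2\sqrt{q_j}\,e^{-q_j}+\tfrac23(\|y_j\|-2)_+.$$
This is at least $e^{-16}$ when $q_j>1/4$, so $q_j\le1/4$. The same argument applied to $f^\circ$ in block $y'_k$, with the factor $\omega_k\ge1/2$, gives $q_{\ell+1}\le1/4$. Then $b_k=1$, a contradiction. ∎

#### 3) The stochastic gradients

By Lemmas 4 and 5, $\nabla_xf_i$ is a linear combination of $\nabla G_0$ and the vectors $V_j(x,u_{k,i})$, plus a remainder. The coefficients of stage $k$ are $\lesssim\omega_k$.

- In the IID instance, the remainder comes from the $W_{k,j}$ and has norm $\lesssim d^{-2}$.
- In the non-IID instance, it is a combination of the *extra terms* $\mathcal J(x)u_k$ and $\mathcal J(x)\Delta_{k,i'}$, $i'\le N$. Their coefficients are $\lesssim\omega_k$, and arise from $\alpha_5$ and from the derivatives of the key functions.

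Similarly, $\nabla_yf_i-\nabla\mathrm{Pen}$ is a combination of *terms* $(k,j)$, with coefficients $\lesssim1$. Term $(k,j)$ is $(y_j-W_{k,j})/h(y_j)$ in block $y_j$ if $j\le\ell$. It is $(y'_k-P_k)/h(y'_k)$ in block $y'_k$ if $j=\ell+1$.

Call term $(k,j)$ a *frontier* term if $q_j\ge1/2$. A nonzero frontier term requires $q_0,\dots,q_{j-1}<1/2$. Each stage thus has at most one, and it contributes norm at most $\omega_k$.

An answer is produced from these expansions with fresh independent randomness.

1. Round each coefficient without bias to a neighboring multiple of $1/d$. Zero stays zero.
2. Toss one coin with heads probability $p$. Multiply all frontier coefficients by $1/p$ on heads and by $0$ on tails.
3. In the IID instance, replace $u_k$ inside the $V_j$ by a *sample* $u_k+\nu\xi_k$, where $\xi_k\sim\mathcal N(0,I_n/n)$. Report $d$ times the remainder with probability $1/d$, and omit it otherwise.

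The answer is unbiased because $V_j$ is affine in $u$. Since $\sum_k\omega_k\le1$, its client-side variance is $\lesssim\nu^2+1/d$. Its server-side variance is at most $(1-p)/p+1/d$.

Now fix $a$ large. By Lemma 7, rescaling values and arguments by fixed powers of $\Lambda$ makes every regular draw admissible, with $\|\nabla f\|>1$ wherever $b_S=0$. We keep the unscaled notation and take $C_*$ much larger than $a$.

With probability $1-o(1)$, the draw is regular and the IID remainder is never reported. We work on this event.

#### 4) Progress requires a shared key

The *record* of a run lists all coefficients after steps 1 and 2. It has $O(NRS(N+\ell))$ items, each taking at most $d^2$ values. By (H), there are at most $\exp(d^{0.45})$ records.

A query of device $i$ *enters* stage $k$ if $g_{k,i}(x)<1/2$. It then *touches* the keys with $\kappa_{k,\mathsf c}(\Pi(x))\ne0$, and *owns* those with $\kappa_{k,\mathsf c}(\Pi(x))=1$.

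A nonzero recorded coefficient of term $(k,j)$, $j\le\ell$, *exposes* $\Theta_{k,j,\mathsf c}$ for every touched key $\mathsf c$. A nonzero recorded coefficient of term $(k,\ell+1)$ exposes $\Theta_k$.

**Lemma 8.** *With probability $1-o(1)$, the following hold for all stages $k$. Every query, and the output, has $q_{\ell+1}>1/2$ unless $\Theta_k$ was exposed in an earlier round. Every query that owns a key $\mathsf c$ has $q_j>1/2$, for each $1\le j\le\ell$, unless $\Theta_{k,j,\mathsf c}$ was exposed in an earlier round.*

*Proof.* Fix all randomness except the entries, and fix a record. Simulate the protocol with answers assembled from that record. Abort if the record gives a nonzero coefficient to a term $(k,j)$, $j\le\ell$, at a query that does not enter stage $k$. The simulation reads an entry only when exposing it. For the true record, it reproduces the true run.

In the simulation, an unexposed entry is uniform and independent of the past and of all other entries. The vector $W=P_k$ or $W=W_{k,j}(x)$ in the statement therefore has independent uniform angles. For the corresponding queried block $w$, Hoeffding's inequality gives
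$$\Pr\big(\langle W,w\rangle>\|w\|/2\big)\le e^{-m/8}.$$
Outside this event, $\|w-W\|^2\ge1-\|w\|+\|w\|^2\ge3/4$. Since $m\ge\sqrt d$, a union bound over records, queries, $k$, $j$ and owned keys finishes the proof. ∎

We also work on the event of Lemma 8. Let $r_k$ be the round in which $\Theta_k$ is first exposed, and let $r_0=0$.

By induction over rounds, up to and including round $r_k$, every query has $b_{k'}=0$ and $\nabla b_{k'}=0$ for all $k'\ge k$. Indeed, these equalities make every coefficient of the later stages vanish, so none of their entries is exposed. Consequently:

- We have $r_1<r_2<\cdots$, and a correct output requires $r_S\le R$.
- Through round $r_k$, the run equals the run on the instance with only the first $k$ stages.

Call rounds $r_{k-1}+1,\dots,r_k$ *phase $k$*. Its last round contains a query that enters stage $k$ and whose coin shows heads.

**Lemma 9.** *Suppose that, in a completed phase $k$, every query entering stage $k$ owns a key, and no key of that stage is touched by two devices. Then some device obtains at least $\ell+1$ heads during the phase.*

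*Proof.* We show by induction that a device with $s\le\ell$ heads so far in the phase has produced nonzero terms $(k,j)$ only for $j\le s$.

A query that does not enter the stage produces no such term. A query that enters owns a key $\mathsf c$, which no other device touches. If $s<\ell$, then $\Theta_{k,s+1,\mathsf c}$ is unexposed. If $s=\ell$, then $\Theta_k$ is unexposed. In both cases Lemma 8 gives $q_{s+1}>1/2$. Term $(k,s+1)$ is thus a frontier term and needs heads, and all later terms vanish.

The phase ends only when term $(k,\ell+1)$ appears. ∎

#### 5) The cost of a shared key

**Lemma 10.** *Let $u,\xi_1,\xi_2\sim\mathcal N(0,I_n/n)$ be independent, and let $Y_i=u+s\xi_i$ with $s>0$.*

*(a) If $s\ge1$, every map $v$ satisfies $\Pr(\|v(Y_1)-u\|\le1/4)\le e^{-n/4}$.*

*(b) Any maps $v_1,v_2$ into a countable subset of $\mathbb R^n$ satisfy*
$$\Pr\big(v_1(Y_1)=v_2(Y_2),\ \|v_1(Y_1)-u\|\le1/2\big)\le e^{-n\min\{1,s^2\}/12}.$$

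*Proof.* Among balls of a given radius, the one centered at the mean has the largest Gaussian measure. Also, a chi-squared variable with $n$ degrees of freedom is at most $n/4$ with probability at most $e^{-n/4}$. For $s\ge1$, the conditional covariance of $u$ given $Y_1$ is at least $I_n/(2n)$. This proves (a).

For (b), let $\phi_{i,w}(u)=\Pr(v_i(Y_i)=w\mid u)$ and $q=2+s^2$. Gaussian hypercontractivity [24] states that the noise operator with correlation $\varrho$ is a contraction from $L^2$ to $L^{1+\varrho^{-2}}$. Here $\varrho^{-2}=1+s^2$, so $\|\phi_{i,w}\|_q\le\Pr(v_i=w)^{1/2}$. By the Hölder and Cauchy–Schwarz inequalities, the probability in (b) is at most
$$\sum_w\|\phi_{1,w}\|_q\,\|\phi_{2,w}\|_q\,\Pr(\|u-w\|\le1/2)^{1-2/q}\le\exp\Big(-\frac n4\cdot\frac{s^2}{2+s^2}\Big).\qquad∎$$

Put $\bar r=\lfloor3R/S\rfloor$, and call a completed phase *short* if it has at most $\bar r$ rounds. A run with a correct output has at least $2S/3$ short phases. In particular, a successful protocol has $\bar r\ge1$.

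Fix $k$. Let $\mathcal F$ consist of all randomness except $u_k$, the offsets $\Delta_{k,i}$ and the noise in the samples of $u_k$. The run with $k-1$ stages is determined by $\mathcal F$. On our good event, it gives the true value of $r_{k-1}$ and the true states at the start of phase $k$.

A device's *advice* is the list of its client-side coefficients and received bits during phase $k$. For a short phase with traffic at most $B_0$, there are at most $\exp(2B_0+d^{0.45})$ possible advices.

Fix an advice in which the extra terms of stage $k$ vanish, and simulate the device from its $\mathcal F$-determined state.

- In the non-IID instance, its queries are functions of $\mathcal F$ and $u_{k,i}$.
- In the IID instance, they are functions of $\mathcal F$ and its next $\bar r$ samples of $u_k$. The residuals of these samples are independent of their mean and of $u_k$. After conditioning on the residuals, Lemma 10 applies with $s^2=\nu^2/\bar r$.

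Each probability below is computed for such a fixed-advice simulation and then summed over advices. We never condition on the advice or on the good event.

*Proof of (ii).* Since $\bar r\ge1$, the hypothesis on $R$ gives $\bar r\le\nu^2$ or $\bar rp\le1$.

When $\bar rp\le1$, the probability that some device obtains $\ell+1$ heads within $\bar r$ consecutive rounds is at most $NR/(\ell+1)!=o(1)$. We then exclude this event, so that the hypothesis of Lemma 9 fails in every short phase.

In each of three cases, we show that with probability $1-o(1)$ no short phase has traffic at most $B_0$.

*Case 1: $\bar r\le\nu^2$.* Use the IID instance and $B_0=n/20$. Some query of the phase enters stage $k$, so $\|\Pi(x)-u_k\|\le1/4$. By Lemma 10(a), the total probability is at most
$$SNR\exp(2B_0+d^{0.45}-n/4)=o(1).$$

*Case 2: $\bar rp\le1$ and $\zeta_c^2\le\sigma_c^2T/R$.* Use the IID instance and $B_0=n\min\{1,\nu^2/\bar r\}/100$, so that $B_0\gtrsim d^{4/5}$.

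Every entering query owns a key, so two devices must touch the same cube. Its center is within $1/2$ of $u_k$. Fix the two devices, their advices, the two query indices and the grid. Apply Lemma 10(b) to the centers of the cubes of that grid containing their points $\Pi(x)$, with a default value for $x\notin U$. The total probability is at most
$$S(NR)^2(n+1)\exp\big(4B_0+2d^{0.45}-\tfrac{100}{12}B_0\big)=o(1).$$

*Case 3: $\bar rp\le1$ and $\zeta_c^2>\sigma_c^2T/R$.* Then $\zeta_c^2\ge d^{-1/5}$. Use the non-IID instance and $B_0=\gamma^2n/4000$, so that $B_0\gtrsim d^{4/5}$.

Call a query of device $i$ *atypical* if $x\in U$, the point $v=\Pi(x)$ has $\|v\|\le2$, and
$$|\langle v,\gamma u_k-\Delta_{k,i}\rangle|>\gamma/8\quad\text{or}\quad|\langle v,\Delta_{k,i'}\rangle|>\gamma/8\ \text{ for some }i'\ne i.$$
Since $u_k-u_{k,i}=\gamma(\gamma u_k-\Delta_{k,i})/(1+\gamma^2)$, a typical query has $\alpha_5=0$.

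If a typical query enters stage $k$, then $\langle v,u_k\rangle\ge0.7$, and hence $\langle v,\Delta_{k,i}\rangle>\gamma/2$. Such a query owns key $i$ and touches no other key, and all key functions of the stage have zero derivative at $v$. Typical queries therefore have no extra terms of stage $k$. If every query in the phase were typical, the hypothesis of Lemma 9 would hold. So a short phase contains an atypical query.

For a fixed advice, the first atypical query of device $i$ in the phase is a function of $\mathcal F$ and $u_{k,i}$. The Gaussian vectors $\gamma u_k-\Delta_{k,i}$ and $\Delta_{k,i'}$, $i'\ne i$, are independent of both, and have covariance at most $2I_n/n$. The total probability is at most
$$2SN^2R\exp(2B_0+d^{0.45}-\gamma^2n/1024)=o(1).$$

In all three cases, $B_0\gtrsim d\eta^2(R)$. With probability at least $3/4-o(1)$, a successful protocol thus has $2S/3$ disjoint phases, each with traffic greater than $B_0$. Averaging over regular draws gives one instance as claimed. Case 3 cannot occur when $\zeta_c=0$.

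*Proof of (i).* Use the IID instance. Since $\bar r\ge1$, the hypothesis on $R$ gives $NRp\le S/10$ or $N\bar r\le\nu^2$.

In the first case, completing $S$ phases requires $S$ heads. By Markov's inequality, this has probability at most $1/10$.

In the second case, fix the entire record. All queries of a short phase $k$ are then functions of $\mathcal F$ and $N\bar r$ samples of $u_k$. Apply Lemma 10(a) with $s^2=\nu^2/(N\bar r)$. The probability that any phase is short is at most $SNR\exp(d^{0.45}-n/4)+o(1)=o(1)$.

Both cases contradict success. ∎

### D. Proof of Theorem 3 and Corollary 2

Write $r=R/T$ and $r_*=1+\sigma^2/N$.

*Lower bounds.* By Theorem 2(i), every successful protocol has latency $\gtrsim T\tau_rr_*$. If $R>R_1/\Lambda^{C_*}$, its latency is also $\gtrsim T\tau_r\sigma^2$. Otherwise, Theorem 2(ii) shows that its latency is
$$\gtrsim T\big(\tau_rr+\tau_m\min\{1,\sigma_c^2/r\}\big)\ge T\min\Big\{\tau_m,\sqrt{\tau_r\tau_m\sigma_c^2}\Big\}.$$
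In this last case, an aggregation-based protocol has $\gtrsim T$ rounds with at least $d$ bits each. Its latency is then $\gtrsim T\tau_m$.

*Upper bounds.* LockstepSFL with pooling at every step is aggregation-based. By Appendix B, it has latency $\tilde O(T(\tau_rr_*+\tau_m))$.

SGD run by device 1 and the server, with a shared random output index, needs $O(R_1)$ rounds [25] and no traffic. This gives the third entry of the minimum.

If the square-root entry is the smallest, then $\sqrt{\tau_m\sigma_c^2/\tau_r}\le\sigma^2$. Apply Theorem 1 with $r=\tilde\Theta(r_*+\sqrt{\tau_m\sigma_c^2/\tau_r})$. By (H), $d\eta^2(R)\ge1$, so the latency is $\tilde O\big(T(\tau_rr_*+\sqrt{\tau_r\tau_m\sigma_c^2})\big)$. ∎
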